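# A Lifted Full-Information Method for Constructing Ultra-Large Systems of Structural Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ren, Zhang and Zhang (2018) proved that a sparse system of structural equations can be estimated under a restricted eigenvalue condition, provided that the numbers $p$ and $q$ of endogenous and exogenous variables are $o(n)$. We remove this proviso without assuming a sparse reduced form or individually strong instruments. With at most $s$ regulators per equation and $n\gtrsim s\log(ep/s)$, a full-information estimator attains the minimax average squared error $s\log(ep/s)/n$, for cyclic as well as acyclic systems. Acyclic systems are recovered exactly once the effects exceed a multiple of $\sqrt{\log p/n}$. A convex lifting of the likelihood gives the rate $s\log p/n$, and the same exact recovery, in polynomial time when $n\gtrsim s^2\log p$. We also show that averaging is unavoidable: under the eigenvalue conditions alone, no method is consistent for every single equation.

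## 1. Introduction

Let $Y$ ($n\times p$) and $X$ ($n\times q$) hold $n$ observations of the endogenous and exogenous variables in the system
$$Y=Y\Gamma+X\Psi+\epsilon. \tag{1}$$
The matrix $\Gamma$ of regulatory effects has zero diagonal and sparse columns $\gamma_k$. The entries of $\epsilon$ are independent centered normal variables, with variance $\sigma_k^2$ in column $k$. In genetical genomics, $Y$ records gene expression and $X$ records genotypes. The reduced form is $Y=X\pi+\xi$, where $\pi=\Psi(I-\Gamma)^{-1}$.

The two-stage penalized least squares (2SPLS) method of Chen et al. (2018) estimates $X\pi$ by ridge regression and then fits each equation by the adaptive lasso. Let $s_k$ be the number of regulators of node $k$, let $\phi_0$ be a restricted eigenvalue, and let $\|\cdot\|_1$ of a matrix be its largest absolute column sum. Their main result, Theorem 5.5, assumes $p\asymp q=o(n)$ and gives, at best,
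$$\|\hat\gamma_k-\gamma_k\|_1\lesssim \frac{\|\pi\|_1\|\Gamma\|_1}{\phi_0^2}\,s_k\sqrt{\frac{q\log p}{n}}. \tag{2}$$
Their Theorem 5.6 obtains selection consistency under a further irrepresentable condition. Neither result covers their own yeast study, where $n=112$ and $q=732$.

Other work allows $q>n$ by imposing more structure.

- Ren and Zhang (2018) replace $q$ in (2) by the size of a screened set, which must contain the support of the relevant column of $\pi$.
- Lin et al. (2015), Zhu (2018) and Gold et al. (2020) need an exactly or approximately sparse reduced form. So does the method of Li et al. (2023) for acyclic systems.
- Gautier and Tsybakov (2011) and Belloni et al. (2022) avoid the first stage and reach lasso-type rates. Their sensitivity conditions require every sparse combination of regressors to be appreciably correlated with some single instrument.

Sparsity of $\Gamma$ does not give a sparse reduced form. In a binary tree directed toward its root, with all effects $2/3$ and $\Psi=I$, the root depends on every exogenous variable and $\|\pi\|_1\gtrsim p^{0.41}$.

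Full-information methods have less theory. Cai et al. (2013) proposed the $\ell_1$-penalized likelihood of (1), which is not convex. For a related cyclic model with interventions and unit error variances, Hütter and Rigollet (2020) obtained nearly minimax Frobenius rates from nonconvex programs when $n\gtrsim p^4$. The convex conditional likelihood of Yuan and Zhang (2014) estimates an undirected model, and its curvature condition is verified for $n\gtrsim p$.

We show that full information removes the need to estimate $X\pi$ at all. For variables of bounded scale, our results are as follows.

1. Under the restricted eigenvalue condition of Chen et al., the bound (2) summed over $k$ holds for every $q$, with $\|\pi\|_1\|\Gamma\|_1\sqrt q$ replaced by $1\vee\|\Gamma\|_1$. Under a sparse eigenvalue condition we attain the minimax rate (Theorems 5.2 and 5.4).
2. Acyclic systems are recovered exactly from $n\gtrsim s\log p$ observations, with no irrepresentable condition and no bound on the number of targets of a regulator (Theorem 5.3).
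3. The likelihood has a convex lifting, which gives the rate $s\log p/n$ and exact acyclic recovery in polynomial time when $n\gtrsim s^2\log p$.
4. The summed bound cannot be replaced by a bound for each equation (Theorem 5.5). In particular, our assumptions do not imply those of any equation-wise consistency theorem, including the ones cited above.

Section 2 states the assumptions, and Section 3 gives the inequality on which the method rests. Section 4 defines the estimators and Section 5 states their properties. Section 6 is a discussion. All proofs are in the appendices.

## 2. The Model and Its Identification

We treat $X$ as fixed and assume that $B=I-\Gamma$ is invertible. Its columns are $b_k=e_k-\gamma_k$. Let $\mathcal A_k$ be the support of $\gamma_k$, so that $s_k=|\mathcal A_k|$, and fix $s\ge\max_k s_k$ with $1\le s<p$. Put
$$Z=X\pi,\qquad D=\mathrm{diag}(\sigma_k^2),\qquad \Sigma=B^{-T}DB^{-1}.$$
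Thus $\Sigma$ is the covariance of a row of $\xi$. The entrywise $\ell_1$ and maximum norms of a matrix are written $|\cdot|_1$ and $|\cdot|_\infty$.

**Assumption A.** The supports $\mathcal S_k$ of the columns $\psi_k$ of $\Psi$ are known, nonempty and disjoint, and $|\mathcal S_k|\le n/2$.

**Assumption B.** For a constant $\kappa\ge1$ and all $k$, we have $\kappa^{-1}\le\sigma_k^2\le\kappa$ and $\Sigma_{kk}+\|Z_k\|_2^2/n\le\kappa$.

Assumption B fixes the scale. It follows from the singular value bounds that Chen et al. impose on $X$ and $B$, provided that $\sigma_k$, $1/\sigma_k$ and $\|\psi_k\|_2$ are bounded. We do not use those singular value bounds.

Let $H_k$ project onto the orthogonal complement of the columns of $X_{\mathcal S_k}$, and let $n_k\ge n/2$ be its rank. Define
$$G_k=Y^TH_kY/n_k,\qquad V_k=Z^TH_kZ/n_k.$$
Then $EG_k=V_k+\Sigma$. Since $Zb_k=X\psi_k$, we also have $V_kb_k=0$. In the next two conditions, $k$ is arbitrary and $x$ ranges over vectors whose $k$-th entry is zero.

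**Assumption C.** $x^TV_kx\ge\phi_0^2\|x_{\mathcal A_k}\|_2^2$ whenever $\|x_{\mathcal A_k^c}\|_1\le3\|x_{\mathcal A_k}\|_1$.

This is the restricted eigenvalue condition of Chen et al., weakened slightly by using $n_k$ for $n$. For $\ell_2$ losses we use a sparse eigenvalue analogue.

**Assumption C′($m$).** $\|x\|_2^2+x^T\Sigma x\le\kappa\,x^TV_kx$ whenever $x$ has at most $m$ nonzero entries.

When $|\mathcal S_k|=1$, the vector $Zb_k$ spans the space removed by $H_k$. As the $k$-th entry of $x-tb_k$ is $-t$,
$$n_k\,x^TV_kx=\min_t\|Z(x-tb_k)\|_2^2,\qquad \|x\|_2\le(1+\|b_k\|_2)\|x-tb_k\|_2 . \tag{3}$$
The lower bounds on $V_k$ are then eigenvalue conditions on $Z$. They do not require $\pi$, or the dependence among the exogenous variables, to be sparse.

## 3. The Lifted View of the Full-Information Likelihood

For a tuple $W=(W_1,\dots,W_p)$ of positive semidefinite $p\times p$ matrices, define
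$$L(W)=\sum_k\langle G_k,W_k\rangle-\log\det\Big(\sum_kW_k\Big),$$
with $L=\infty$ if the sum is singular. At $W_k=b_kb_k^T/\sigma_k^2$ this is, up to constants, the negative log-likelihood of (1), with $\Psi$ profiled out and $n_k$ in place of $n$. It is not convex in $\Gamma$, but it is convex in $W$.

A *reference point* is an invertible matrix $B^*=I-\Gamma^*$ with unit diagonal and with $\sigma_k^{*2}=b_k^{*T}G_kb_k^*>0$. It may depend on the data. Put
$$W_k^*=b_k^*b_k^{*T}/\sigma_k^{*2},\qquad \Sigma^*=B^{*-T}\mathrm{diag}(\sigma_k^{*2})B^{*-1},\qquad M_k=G_k-\Sigma^*,\qquad d_k=M_kb_k^*.$$
For any $W$ with $w_k=(W_k)_{kk}>0$, put
$$\beta_k=W_ke_k/w_k,\qquad \delta_k=\beta_k-b_k^*,\qquad Q_k=\delta_k\delta_k^T+(W_k/w_k-\beta_k\beta_k^T).$$

**Proposition 3.1.** *We have $Q_k\succeq\delta_k\delta_k^T$ and*
$$L(W)-L(W^*)\ge\sum_kw_k\big\{\langle M_k,Q_k\rangle+2d_k^T\delta_k\big\}. \tag{4}$$

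At $B^*=B$, we will see that $M_k\approx V_k$ and $d_k\approx0$, with errors free of $q$. The right side of (4) then behaves like a sum of second-stage least squares criteria with $Z$ known. The inequality is global, so $\hat\Gamma$ need not be close to $\Gamma$ in any matrix norm. This is what permits $p\gg n$.

The proposition comes from the trace–determinant inequality, which Loh and Bühlmann (2014) used for acyclic models with known error variances.

## 4. The Penalized Full-Information Method

### 4.1 The Method

Let $\mathcal W$ be the set of tuples with $W_k\succeq0$ and $(2\kappa)^{-1}\le w_k\le2\kappa$. Each $W\in\mathcal W$ yields the estimates $\hat\gamma_k=e_k-\beta_k$. Our first two estimators restrict every $W_k$ to have rank one.

- $\hat\Gamma^{(1)}$ minimizes $L+\mu\sum_k\|\hat\gamma_k\|_1$ subject to $\|\hat\gamma_k\|_1\le R$ for all $k$. This is a version of the estimator of Cai et al. (2013).
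- $\hat\Gamma^{(0)}$ minimizes $L+\nu\sum_k\|\hat\gamma_k\|_0$ subject to $\|\hat\gamma_k\|_0\le s$ for all $k$. A similar criterion for acyclic graphs was studied by van de Geer and Bühlmann (2013).

The third estimator $\hat\Gamma^{c}$ drops the rank constraint. Start from $g_1=\dots=g_p=0$ and repeat the following round $\lceil\log_2(np)\rceil$ times.

1. Set $T_k=I-(e_k-g_k)e_k^T$, $\ J_k=\{j:|g_{kj}|>K\lambda\}$ and $I_k=\{j\ne k:j\notin J_k\}$.
2. Minimize $L(W)+\sum_kP_k(W_k)$ over $\mathcal W$ to additive accuracy $1/n$, where
$$P_k(W_k)=2\lambda\sum_{j\in I_k}|(W_k)_{jk}|+\frac4{Ks}\,|T_kW_kT_k^T|_1 .$$
3. Let the new $g_k$ keep the $s$ entries of $e_k-\beta_k$ that are largest in absolute value.

The columns of $\hat\Gamma^c$ are the final $g_k$. Step 2 is a convex determinant maximization problem in $O(p^3)$ variables, solvable in polynomial time (Vandenberghe et al., 1998).

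The entrywise penalty on a lifted matrix comes from d'Aspremont et al. (2007). Freeing large coefficients in stages follows Zhang (2010), and Step 3 follows Blumensath and Davies (2009). Pruttiakaravanich and Songsiri (2018) gave a different convex formulation for structural equations.

### 4.2 Tuning Parameter Selection

Take
$$\lambda=C_0\sqrt{\log p/n},\qquad R\ge1\vee\|\Gamma\|_1,\qquad \mu=32\kappa R\lambda .$$
The constant $C_0\ge2$ and the integer $K$ depend only on $\kappa$ and are fixed in the proofs. Unless stated otherwise, $C$ is a large constant depending only on $\kappa$, whose value may change between occurrences.

## 5. Theoretical Properties

Assumptions A and B are in force in Sections 5.1 and 5.2. Each assertion there holds with probability at least $1-1/p$.

### 5.1 The Number of Exogenous Variables is Below the Sample Size

We begin with the regime of Chen et al. If $\mathrm{rank}(X)\le n/2$, let $\hat\Sigma$ be the unbiased residual covariance from the regression of $Y$ on $X$. It can take the place of the determinant. Let $\tilde\gamma_k$ minimize $\|g\|_1$ over vectors $g$ with zero $k$-th entry and $\|(G_k-\hat\Sigma)(e_k-g)\|_\infty\le\lambda$.

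**Theorem 5.1.** *Suppose that $\mathrm{rank}(X)\le n/2$, $n\ge C\log p$, Assumption C holds, and $8\lambda s\le\phi_0^2$. Then $\|\tilde\gamma_k-\gamma_k\|_1\le16\lambda s_k/\phi_0^2$ for every $k$.*

This removes the factor $\|\pi\|_1\|\Gamma\|_1\sqrt q$ from (2), equation by equation. It combines the bias correction of Nagar (1959) with the compensated selector of Rosenbaum and Tsybakov (2013), and we include it to complete the comparison. Our main results concern the case where $\hat\Sigma$ is unavailable.

### 5.2 The Number of Exogenous Variables is Unrestricted

**Theorem 5.2 (Estimation Consistency).** *Let $q$ be arbitrary and let the system be cyclic or acyclic.*

*(a) Under Assumption C, if $n\ge C\log p$, then*
$$\sum_k\|\hat\gamma^{(1)}_k-\gamma_k\|_1\le\frac{CR}{\phi_0^2}\sum_ks_k\sqrt{\frac{\log p}n},\qquad 
\sum_k\|V_k^{1/2}(\hat\gamma^{(1)}_k-\gamma_k)\|_2^2\le\frac{CR^2}{\phi_0^2}\sum_ks_k\frac{\log p}n .$$

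*(b) Under Assumption C′($2s$), if $n\ge Cs\log(ep/s)$ and $\nu\ge0$, then*
$$\frac1p\|\hat\Gamma^{(0)}-\Gamma\|_F^2\le C\Big\{\frac{s\log(ep/s)}n+\nu s\Big\}.$$

*(c) Under Assumption C′($Ks$), if $n\ge Cs^2\log p$, then*
$$\frac1p\|\hat\Gamma^{c}-\Gamma\|_F^2\le C\,\frac{s\log p}n .$$

Let $\gamma_{\min}$ be the smallest nonzero effect in absolute value. By (a), thresholding $\hat\Gamma^{(1)}$ at $\gamma_{\min}/2$ makes at most $CR\phi_0^{-2}\gamma_{\min}^{-1}\sqrt{\log p/n}$ selection errors per true edge. For acyclic systems we obtain exact recovery. Let $\Gamma^o$ be the oracle estimator, which regresses each $Y_k$ on $(Y_{\mathcal A_k},X_{\mathcal S_k})$ by least squares.

**Theorem 5.3 (Selection Consistency).** *Let $q$ be arbitrary. Suppose that the system is acyclic and $\gamma_{\min}\ge(2K+1)\lambda$.*

*(a) Under the conditions of Theorem 5.2(b), with $\nu=5\kappa^2\lambda^2$, we have $\hat\Gamma^{(0)}=\Gamma^o$ and $|\hat\Gamma^{(0)}-\Gamma|_\infty\le\lambda$. In particular, all signs are correct.*

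*(b) Under the conditions of Theorem 5.2(c), we have $\{j:|\hat\gamma^c_{kj}|>K\lambda\}=\mathcal A_k$ for every $k$, and $|\hat\Gamma^c-\Gamma|_\infty\le(K+1)\lambda$.*

Neither estimator is given an ordering of the nodes, and both search over cyclic systems as well.

### 5.3 The Limits of Estimation

Here $\kappa_0$ and $c$ are positive numerical constants, and an estimator is any measurable function of $(X,Y)$.

**Theorem 5.4 (Minimax Lower Bound).** *For each integer $K\ge2$ there is a constant $C_K$ with the following property. Let $p\ge C_K$, $s\le p/16$ and $n\ge C_Ks\log(ep/s)$. For every estimator there are a design and an acyclic system, satisfying Assumptions A, B and C′($Ks$) with $\kappa=\kappa_0$, for which*
$$P\Big(\frac1p\|\hat\Gamma-\Gamma\|_F^2\ge c\,\frac{s\log(ep/s)}n\Big)\ge\frac14 .$$

Thus Theorem 5.2(b) with $\nu=0$ is minimax optimal, and so is Theorem 5.2(c) when $\log(p/s)\asymp\log p$. All nonzero effects in the proof have the same known magnitude, of order $\sqrt{\log(ep/s)/n}$. Hence, in the same range, the order of $\gamma_{\min}$ in Theorem 5.3 is necessary for recovering the signs.

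**Theorem 5.5 (No Equation-Wise Consistency).** *For every large $n$ there is a dimension $p=q\le n^{28}$ with the following property. For every estimator there are a design and a system with $s=3$, satisfying Assumptions A, B, C and C′($6$) with $\kappa=\kappa_0$ and $\phi_0=c$, for which*
$$P\big(\|\hat\gamma_1-\gamma_1\|_\infty\ge1/15\big)\ge1/3 .$$

For these same systems, Theorem 5.2(b) gives an average squared error of $O(\log n/n)$.

## 6. Discussion

The restriction $q=o(n)$ in the theory of 2SPLS is the price of estimating $X\pi$. The full likelihood avoids it by using the independence of the errors across equations. That independence is part of model (1), although limited-information methods do not need it. In fixed dimension it is known to improve efficiency (Hausman et al., 1987).

Two questions remain open. We do not know whether $n\asymp s\log p$ suffices in polynomial time. We also do not know whether Theorem 5.3 extends to cyclic systems. Theorem 5.5 does not rule this out, because its construction uses very weak edges. Finally, our tuning constants are theoretical, and we have not studied the estimators numerically.

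## Appendix A: Proof of Proposition 3.1

By the Cauchy–Schwarz inequality for the form $W_k$, the matrix $W_k/w_k-\beta_k\beta_k^T$ is positive semidefinite. Its $k$-th row and column are zero.

We have $\sum_kW_k^*=\Sigma^{*-1}$ and $\langle G_k,W_k^*\rangle=1$, so $L(W^*)=p+\log\det\Sigma^*$. With $\Omega=\sum_kW_k$, the inequality $\log\det(\Sigma^*\Omega)\le\mathrm{tr}(\Sigma^*\Omega)-p$ gives
$$L(W)-L(W^*)\ge\sum_k\langle M_k,W_k\rangle .$$
Now substitute $W_k/w_k=b_k^*b_k^{*T}+b_k^*\delta_k^T+\delta_kb_k^{*T}+Q_k$, and use $b_k^{*T}M_kb_k^*=0$. ∎

## Appendix B: Proof of Theorem 5.1

Put $N_k=G_k-V_k-\Sigma$ and $\|x\|_{(k)}^2=x^T(V_k+\Sigma)x$. Note that $\|e_j\|_{(k)}^2\le2\kappa$ and $\|b_k\|_{(k)}^2=\sigma_k^2$.

**Lemma 1.** *Fix $k$, a subspace of dimension $d$, and $0<t\le n$. With probability at least $1-4\cdot9^de^{-t}$, all $x,y$ in the subspace satisfy*
$$|x^TN_ky|\le C\sqrt{t/n}\,\|x\|_{(k)}\|y\|_{(k)} .$$

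*Proof.* For fixed $x$ we have $\xi x\sim N(0,x^T\Sigma x\,I_n)$ and
$$n_kx^TN_kx=2(H_kZx)^T\xi x+\big(\|H_k\xi x\|_2^2-n_kx^T\Sigma x\big).$$
The normal and chi-square tail bounds give $|x^TN_kx|\le C\sqrt{t/n}\,\|x\|_{(k)}^2$, except with probability $4e^{-t}$. The unit sphere of $\|\cdot\|_{(k)}$ in the subspace has a $1/4$-net of size at most $9^d$. The norm of a symmetric form is at most twice its largest absolute quadratic value on such a net. ∎

Apply the lemma with $t=C\log p$ to the spans of $b_k,e_i,e_j$, for all $i,j,k$. The same argument applies to $\hat\Sigma-\Sigma$, with the residual projection of $X$ in place of $H_k$. Hence $E_k=G_k-\hat\Sigma-V_k$ satisfies $|E_k|_\infty\le\lambda$ and $\|E_kb_k\|_\infty\le\lambda$ for all $k$.

In particular, $\gamma_k$ is feasible. Put $x=\tilde\gamma_k-\gamma_k$ and $v^2=x^TV_kx$. Optimality and Assumption C give $\|x\|_1\le2\|x_{\mathcal A_k}\|_1\le2\sqrt{s_k}\,v/\phi_0$. Feasibility of both vectors gives
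$$v^2\le2\lambda\|x\|_1+\lambda\|x\|_1^2\le4\lambda\sqrt{s_k}\,v/\phi_0+v^2/2 .$$
Thus $v\le8\lambda\sqrt{s_k}/\phi_0$, and the claim follows. ∎

## Appendix C: Proof of Theorem 5.2

Write $r^2=s\log(ep/s)/n$, and note that $\log p\le s\log(ep/s)$. Write $v_k^2=\delta_k^TV_k\delta_k$. We use three properties of a reference point, each required for all $k$.

- **(P1)** $W^*\in\mathcal W$ and $\|d_k\|_\infty\le\lambda$.
- **(P2)** $|M_k-V_k|_\infty\le\lambda$.
- **(P3)** $x^TM_kx\ge x^TV_kx/2$ for every $2s$-sparse $x$ with zero $k$-th entry.

**Lemma 2.** *Take $B^*=B$. The following hold with probability at least $1-1/p$. If $n\ge C\log p$, then (P1) and (P2) hold. If $n\ge Cs\log(ep/s)$ and C′($2s$) holds, then (P3) holds, and $|d_k^Tx|\le Cr(x^TV_kx)^{1/2}$ for the same vectors $x$.*

*Proof.* Lemma 1 applied to $b_k$ gives $\max_k|\sigma_k^{*2}/\sigma_k^2-1|\le C\sqrt{\log p/n}\le1/2$. Therefore $W^*\in\mathcal W$, and for all $x,y$,
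$$|x^T(\Sigma^*-\Sigma)y|\le C\sqrt{\log p/n}\,(x^T\Sigma x\;y^T\Sigma y)^{1/2}.$$
Since $M_k-V_k=N_k+\Sigma-\Sigma^*$ and $d_k=(M_k-V_k)b_k$, Lemma 1 on the spans of $b_k,e_i,e_j$ gives (P1) and (P2).

Next take $t=Cs\log(ep/s)$. Apply Lemma 1 to the at most $p(ep/s)^{2s}$ subspaces spanned by some $b_k$ and $\min(2s,p)$ coordinate vectors. On each of them,
$$|x^TN_ky|\le Cr\|x\|_{(k)}\|y\|_{(k)} . \tag{5}$$
The vectors in (P3) satisfy $\|x\|_{(k)}^2\le(1+\kappa)x^TV_kx$. The remaining claims follow once $r$ is small. ∎

**Proof of (a).** The reference point $B$ is feasible, and $\|\delta_k\|_1\le2R$. By (P1) and (P2),
$$w_k\big|\delta_k^T(M_k-V_k)\delta_k+2d_k^T\delta_k\big|\le2\kappa\lambda(2R+2)\|\delta_k\|_1\le\mu\|\delta_k\|_1/4 .$$
Put $y_k=\|\delta_{k,\mathcal A_k}\|_1$ and $z_k=\|\delta_{k,\mathcal A_k^c}\|_1$. Optimality and (4) give
$$\sum_k\Big\{\frac{v_k^2}{2\kappa}+\frac\mu4\|\delta_k\|_1+\frac\mu2(z_k-3y_k)\Big\}\le0 .$$
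Either $z_k>3y_k$, or Assumption C gives $y_k\le\sqrt{s_k}\,v_k/\phi_0$. In both cases,
$$\frac\mu2(3y_k-z_k)\le\frac{3\mu\sqrt{s_k}\,v_k}{2\phi_0}\le\frac{v_k^2}{4\kappa}+\frac{9\kappa\mu^2s_k}{4\phi_0^2}.$$
Hence $\sum_k(v_k^2/\kappa+\mu\|\delta_k\|_1)\le9\kappa\mu^2\phi_0^{-2}\sum_ks_k$, which gives both bounds. ∎

**Proof of (b).** By (4) and Lemma 2, on the feasible set,
$$L(W)-L(W^*)\ge\sum_kw_k(v_k^2/2-Crv_k)\ge\sum_k\frac{\|\delta_k\|_2^2}{8\kappa^2}-Cpr^2 .$$
The objective is therefore coercive. It is also lower semicontinuous, so a minimizer exists. At a minimizer the left side is at most $\nu ps$. ∎

For (c) we first analyze a single round.

**Lemma 3.** *Let a reference point with $s$-sparse columns $\gamma_k^*$ satisfy (P1) and (P2). Suppose that $K\ge2$, $Ks\lambda\le1$ and C′($Ks$) holds. If a round takes $s$-sparse vectors $g_k$ to $g_k^+$, then*
$$\sum_k\|g_k^+-\gamma_k^*\|_2^2\le C_1\sum_k\Big\{\|d_{k,J_k}\|_2^2+\lambda\|\gamma^*_{k,I_k}\|_1+\frac{\|g_k-\gamma_k^*\|_2^2}K\Big\}+\frac{C_1}n,$$
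*where $C_1\ge1$ depends only on $\kappa$, and not on $K$.*

*Proof.* Put $m=Ks$, $\Delta_k=\gamma_k^*-g_k$ and $h_k=2\lambda\|\gamma^*_{k,I_k}\|_1+4\|\Delta_k\|_1^2/m$. Then $P_k(W_k^*)\le2\kappa h_k$.

We use the following fact: if $Q\succeq aa^T$, then $|Q|_1\ge\|a\|_1^2$. To see this, evaluate both forms at the sign vector of $a$.

Let $a=\delta_k-\Delta_k$ and $Q'=T_kW_kT_k^T/w_k$. Since $T_k\beta_k=a$, we have $Q'=aa^T+Q_k-\delta_k\delta_k^T\succeq aa^T$. It follows that
$$\|\delta_k\|_1^2\le|Q_k|_1\le|Q'|_1+2\|a\|_1\|\Delta_k\|_1+\|\Delta_k\|_1^2\le2|Q'|_1+2\|\Delta_k\|_1^2 .$$
With the triangle inequality on $I_k$, this gives
$$P_k(W_k)/w_k\ge2\lambda\|\delta_{k,I_k}\|_1+2|Q_k|_1/m-h_k .$$
By (P1), (P2) and $\lambda\le1/m$,
$$\langle M_k,Q_k\rangle+2d_k^T\delta_k\ge v_k^2-|Q_k|_1/m-2\lambda\|\delta_{k,I_k}\|_1-2\|d_{k,J_k}\|_2\|\delta_k\|_2 .$$
Add these two bounds, and use (4) and the approximate optimality of $W$. We obtain
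$$\sum_kw_k\big\{v_k^2+\|\delta_k\|_1^2/m-2\|d_{k,J_k}\|_2\|\delta_k\|_2\big\}\le4\kappa\sum_kh_k+1/n . \tag{6}$$

We pass to the $\ell_2$ norm by Maurey's sampling argument, as in Oliveira (2016). For $\delta_k\ne0$, let $x$ be the average of $m$ independent vectors, each equal to $\|\delta_k\|_1\mathrm{sign}(\delta_{kj})e_j$ with probability $|\delta_{kj}|/\|\delta_k\|_1$. Then $x$ is $m$-sparse. Since $(V_k)_{jj}\le2\kappa$,
$$0\le E\,x^T(\kappa V_k-I)x\le(1-1/m)(\kappa v_k^2-\|\delta_k\|_2^2)+2\kappa^2\|\delta_k\|_1^2/m .$$
Thus $\|\delta_k\|_2^2\le4\kappa^2(v_k^2+\|\delta_k\|_1^2/m)$. The expression in braces in (6) is therefore at least $\|\delta_k\|_2^2/(8\kappa^2)-8\kappa^2\|d_{k,J_k}\|_2^2$.

Finally, $\|\Delta_k\|_1^2\le2s\|\Delta_k\|_2^2$. Also $\|g_k^+-\gamma_k^*\|_2\le2\|\delta_k\|_2$, because $g_k^+$ is a best $s$-sparse approximation of $e_k-\beta_k$. Substituting these bounds in (6) proves the lemma. ∎

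From now on $K=\lceil8C_1+3\kappa^2\rceil$. The condition $n\ge Cs^2\log p$ ensures $Ks\lambda\le1$. Let $\mathcal E_t$ be the value of $\sum_k\|g_k-\gamma_k^*\|_2^2$ after $t$ rounds.

**Proof of (c).** Take $B^*=B$. Since $|J_k|\le s$, we have $\|d_{k,J_k}\|_2^2\le s\lambda^2$. Moreover,
$$\lambda\|\gamma_{k,I_k}\|_1\le Ks\lambda^2+\lambda\sqrt s\,\|\Delta_k\|_2\le2Ks\lambda^2+\|\Delta_k\|_2^2/K .$$
Lemma 3 gives $\mathcal E_{t+1}\le\mathcal E_t/2+Cps\lambda^2$. Because $V_kb_k=0$,
$$\|\gamma_k\|_2^2\le\kappa\gamma_k^TV_k\gamma_k=\kappa(V_k)_{kk}\le2\kappa^2 .$$
So $\mathcal E_0\le2\kappa^2p$, and $\mathcal E_t\le Cps\lambda^2$ at $t=\lceil\log_2(np)\rceil$. ∎

## Appendix D: Proof of Theorem 5.3

We now use $B^o=I-\Gamma^o$ as the reference point. The difficulty is to control its inverse, although $B^o-B$ need not be small in operator norm. A martingale along the ordering of the nodes does this.

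**Lemma 4.** *Let $\zeta_1,\dots,\zeta_p$ be adapted to a filtration $(\mathcal F_l)$. Suppose that, given $\mathcal F_{l-1}$, the vector $\zeta_l$ is centered normal, with a covariance of rank at most $s$ and operator norm at most a constant $\tau_l$. If $\tau=\sum_l\tau_l>0$, then*
$$P\Big\{\Big\|\sum_l\zeta_l\Big\|_2^2>4\tau(s+t)\Big\}\le e^{-t}.$$

*Proof.* Put $a_l=\tau+\tau_1+\dots+\tau_l$. Diagonalizing the covariance and integrating gives, for every $y$,
$$E\big[e^{\|y+\zeta_l\|_2^2/(2a_l)}\mid\mathcal F_{l-1}\big]\le(a_l/a_{l-1})^{s/2}\,e^{\|y\|_2^2/(2a_{l-1})}.$$
Iterating, $E\exp\{\|\sum_l\zeta_l\|_2^2/(4\tau)\}\le2^{s/2}$. Markov's inequality finishes the proof. ∎

**Lemma 5.** *Suppose that the system is acyclic, C′($2s$) holds and $n\ge Cs\log(ep/s)$. Take $B^*=B^o$. With probability at least $1-1/p$, properties (P1) and (P3) hold, $d_k$ vanishes on $\mathcal A_k$, and $|\Gamma^o-\Gamma|_\infty\le\lambda$. If $n\ge s^2$, then (P2) holds as well.*

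*Proof.* We choose the constants so that the exceptional events below, including the failure of (5), have total probability at most $1/p$.

*Step 1: the martingale.* Number the nodes so that regulators precede their targets, and let $\mathcal F_l=\sigma(\epsilon_1,\dots,\epsilon_l)$. Given $\mathcal F_{l-1}$, the vector $\gamma_l^o-\gamma_l$ is supported on $\mathcal A_l$, where it is centered normal with covariance $\sigma_l^2\{n_l(G_l)_{\mathcal A_l\mathcal A_l}\}^{-1}$.

Put $F=D^{1/2}B^{-1}$ and $F^o=D^{1/2}(B^o)^{-1}$, so that $\Sigma=F^TF$. Both matrices are upper triangular, and column $j$ of $F^o$ is $\mathcal F_j$-measurable. The identity $F^o-F=F^o(\Gamma^o-\Gamma)B^{-1}$ reads
$$(F^o-F)x=\sum_l(B^{-1}x)_l\,F^o(\gamma_l^o-\gamma_l). \tag{7}$$
Let $\mathcal G_l\in\mathcal F_{l-1}$ be the event that
$$\|F^oy\|_2^2+\|y\|_2^2\le8\kappa\,y^TG_ly\quad\text{for all $y$ supported on }\mathcal A_l .$$
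Define the matrix $U$ by letting $Ux$ be the right side of (7), with the $l$-th term multiplied by $1_{\mathcal G_l}$.

For fixed $x$, Lemma 4 applies with $\tau_l=16\kappa\sigma_l^2(B^{-1}x)_l^2/n$, so that $\tau=16\kappa\|Fx\|_2^2/n$. It also applies, with rank one, to $u^TUx$ for a fixed unit vector $u$. Union bounds, with a $1/2$-net on each coordinate subspace, yield
$$\|Ux\|_2\le Cr\|Fx\|_2\quad\text{for all $2s$-sparse }x, \tag{8}$$
$$|U|_\infty+|F^TU|_\infty\le C\sqrt{\log p/n},\qquad \max_j\|Ue_j\|_2^2\le C(s+\log p)/n . \tag{9}$$

*Step 2: removing the indicators.* Suppose that $\mathcal G_1,\dots,\mathcal G_{l-1}$ hold, and let $y$ be supported on $\mathcal A_l$. Then $(B^{-1}y)_i=0$ for $i\ge l$, so $(F^o-F)y=Uy$. For small $r$, (8), C′($2s$) and (5) give, in turn,
$$\|F^oy\|_2^2+\|y\|_2^2\le4y^T\Sigma y+\|y\|_2^2\le4\kappa\,y^TV_ly\le8\kappa\,y^TG_ly .$$
By induction every $\mathcal G_l$ holds, and so $U=F^o-F$. On $\mathcal G_l$, each entry of $\gamma_l^o-\gamma_l$ has conditional variance at most $16\kappa^2/n$. A normal tail bound gives $|\Gamma^o-\Gamma|_\infty\le\lambda$.

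*Step 3: properties (P2) and (P3).* Since $n_k\sigma_k^{*2}/\sigma_k^2\sim\chi^2_{n_k-s_k}$,
$$\max_k|\sigma_k^{*2}/\sigma_k^2-1|\le C\big(\sqrt{\log p/n}+s/n\big)\le Cr .$$
Hence $W^*\in\mathcal W$. We also have
$$\Sigma^*=(F+U)^T\mathrm{diag}(\sigma_k^{*2}/\sigma_k^2)(F+U).$$
By (8), $x^T\Sigma^*x\le(1+Cr)x^T\Sigma x$ for $2s$-sparse $x$. With (5) and C′($2s$), this gives (P3). By (9), $|\Sigma^*-\Sigma|_\infty\le C(\sqrt{\log p/n}+s/n)$. With Lemma 1, this gives (P2) when $n\ge s^2$.

*Step 4: the vector $d_k$.* Let $\Pi_k$ project onto the orthogonal complement of $(Y_{\mathcal A_k},X_{\mathcal S_k})$. Then $H_kYb_k^o=\Pi_k\epsilon_k$, so
$$d_{kj}=Y_j^T\Pi_k\epsilon_k/n_k-\sigma_k^{*2}\{(B^o)^{-1}\}_{kj}.$$
Both terms vanish for $j\in\mathcal A_k$. In general, write $Y_j=Y_j'+(B^{-1})_{kj}\epsilon_k$. Then
$$d_{kj}=Y_j'^T\Pi_k\epsilon_k/n_k-\sigma_k^{*2}U_{kj}/\sigma_k .$$
The pair $(Y_j',\Pi_k)$ is independent of $\epsilon_k$, so the first term is conditionally normal with variance at most $\sigma_k^2\|Y_j'\|_2^2/n_k^2$. By Assumption B and a chi-square bound, $\|Y_j'\|_2^2\le Cn$ for all $j,k$. A normal tail bound and (9) give $\|d_k\|_\infty\le\lambda$. ∎

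On the event of Lemma 5, $|\gamma^o_{kj}|\ge2K\lambda\ge6\kappa^2\lambda$ for $j\in\mathcal A_k$.

**Proof of (a).** Let $W$ be feasible, and let $\hat{\mathcal A}_k$ be the support of its estimate $\hat\gamma_k$. By (4), (P3) and C′($2s$), its objective exceeds that of $W^*$ by at least
$$\sum_{k}\sum_{j\ne k}\Big[w_k\Big\{\frac{\delta_{kj}^2}{2\kappa}+2d_{kj}\delta_{kj}\Big\}+\nu\big(1_{j\in\hat{\mathcal A}_k}-1_{j\in\mathcal A_k}\big)\Big].$$

- If $j\in\hat{\mathcal A}_k\setminus\mathcal A_k$, the term is at least $\nu-4\kappa^2\lambda^2>0$.
- If $j\in\mathcal A_k\setminus\hat{\mathcal A}_k$, it is at least $(\gamma_{kj}^o)^2/(4\kappa^2)-\nu>0$.
- Otherwise it equals $w_k\delta_{kj}^2/(2\kappa)$.

So $W^*$ is a minimizer, and every minimizer has $\delta_k=0$ for all $k$. ∎

**Proof of (b).** Apply Lemma 3 with $\Delta_k=\gamma_k^o-g_k$. For $j\in J_k\setminus\mathcal A_k$ we have $|\Delta_{kj}|>K\lambda$. As $d_k$ vanishes on $\mathcal A_k$, this gives $\|d_{k,J_k}\|_2^2\le\|\Delta_k\|_2^2/K^2$. For $j\in I_k\cap\mathcal A_k$ we have $|\Delta_{kj}|\ge|\gamma_{kj}^o|/2\ge K\lambda$. This gives $\lambda\|\gamma^o_{k,I_k}\|_1\le2\|\Delta_k\|_2^2/K$. Therefore
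$$\mathcal E_{t+1}\le\mathcal E_t/2+C_1/n,\qquad \mathcal E_0\le(4\kappa^2+2)p .$$
After the last round, $\|\hat\Gamma^c-\Gamma^o\|_F^2\le(4\kappa^2+2+2C_1)/n<K^2\lambda^2$. Both claims follow. ∎

## Appendix E: Proof of Theorem 5.4

Let $p_1=\lfloor p/2\rfloor$ and $J=\lfloor p_1/s\rfloor\ge8$. Arrange $sJ$ source nodes in $s$ blocks of size $J$, and call $p_1$ of the other nodes targets. Independently for each target and block, choose one regulator uniformly from the block. Give it the effect $\pm a$ with a random sign, where $a^2=\log(2J)/(4n)$. Take $\Psi=D=I$, and let $X$ have independent standard normal entries. Since $\Gamma^2=0$, we have $\pi=I+\Gamma$ and $\Sigma=\pi^T\pi$.

*The assumptions.* Put $m=(K+2)s$. We claim that, with probability at least $23/24$, all $m$-sparse $x$ satisfy $\|\Gamma x\|_2\le C_K'a\sqrt s\,\|x\|_2$.

If $s\ge\log p$, Chernoff's bound shows that, with high probability, every source has $O(s)$ targets. Bandeira and van Handel (2016) proved the following for a $p\times p$ matrix with independent random signs and fixed magnitudes. Its expected operator norm is at most a numerical constant times the sum of its largest row norm, its largest column norm, and $\sqrt{\log p}$ times its largest magnitude. Applying this given the supports, and then Markov's inequality, proves the claim.

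If $s<\log p$, the probability that some two columns share three regulators is at most $p^2(s/J)^3$, which tends to zero. Otherwise Gershgorin's theorem gives $\|\Gamma x\|_2^2\le a^2(s+2m)\|x\|_2^2$. This proves the claim.

For large $C_K$, it follows that $\|x\|_2/2\le\|\pi x\|_2\le3\|x\|_2/2$ for $m$-sparse $x$. Given $\Gamma$, the rows of $Z$ are independent $N(0,\pi^T\pi)$. The chi-square and net argument of Lemma 1 gives $1/2\le\|Zx\|_2^2/(n\|\pi x\|_2^2)\le2$ for all such nonzero $x$. By (3), Assumptions A, B and C′($Ks$) hold with a numerical $\kappa_0$, with probability at least $11/12$.

*The error.* Fix a target and a block, and condition on all other choices. Each of the $2J$ remaining hypotheses has Kullback–Leibler divergence $a^2E\|Y_j\|_2^2/2=na^2$ from the system without that edge. By Fano's inequality, every test errs with probability at least
$$1-\frac{na^2+\log2}{\log(2J)}\ge\frac12 .$$
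Round $\hat\Gamma$ to the nearest hypothesis in each of the $p_1s$ target–block pairs. The expected fraction of errors is at least $1/2$, so this fraction is at least $1/4$ with probability at least $1/3$. Each error contributes at least $a^2/2$ to $\|\hat\Gamma-\Gamma\|_F^2$.

Thus, with probability at least $1/4$, the assumptions hold and the loss is at least $p_1sa^2/8$. Some value of $(X,\Gamma)$ therefore has the stated property. ∎

## Appendix F: Proof of Theorem 5.5

The idea is that many weak edges can feed a signal into a tree which cannot be distinguished from noise. That signal alone identifies the equation of the root. All limits are taken as $n\to\infty$, and all constants are numerical.

*Step 1: two coefficient matrices.* Let $\mathcal T$ be a complete binary tree of depth $\ell=\lceil40\log n\rceil$ with root $1$. Write $|l|$ for the depth of node $l$. Each internal node is regulated by its two offspring with effects $2/3$. Let $B_0$ be the corresponding matrix $I-\Gamma$.

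Put $u=B_0^{-1}e_1$, so that $u_l=(2/3)^{|l|}$ and $\|u\|_2^2\uparrow9$. Let $h$ equal $\eta=(3/4)^\ell$ on the leaves and zero elsewhere. Then $h^Tu=1$ and $\eta\le n^{-11}$. Define
$$\Lambda=I+hh^T,\qquad \theta=\frac{2\Lambda u}{u^T\Lambda u}=\frac{2(u+h)}{1+\|u\|_2^2},\qquad O=I-u\theta^T,\qquad B_1=B_0O=B_0-e_1\theta^T .$$
Direct multiplication gives $O^2=I$ and $O^T\Lambda O=\Lambda$. In particular, $B_1^{-1}=OB_0^{-1}$.

Summing over the subtree of $l$ gives
$$h^TB_0^{-1}e_l=(3/4)^{|l|},\qquad 0\le u^TB_0^{-1}e_l\le(2/3)^{|l|}\|u\|_2^2 .$$
Hence $0\le\theta^TB_0^{-1}e_l\le2(3/4)^{|l|}$. For $i=0,1$ and $a_i=B_i^{-T}h$, we obtain
$$\|B_i^{-1}e_l\|_2\le9,\qquad |a_{il}|\le(3/4)^{|l|},\qquad |a_{i1}|=1,\qquad \|a_i\|_4^4\le3 . \tag{10}$$

*Step 2: two random systems.* Add a pool $\mathcal P$ of $N=n^3$ nodes with $Y_{\mathcal P}=X_{\mathcal P}+\epsilon_{\mathcal P}$. Then $p\le n^{28}$ for large $n$. The entries of $X_{\mathcal P}$ and of all errors are independent standard normal. Let $Z^0$ be an $n\times|\mathcal T|$ matrix whose root column is zero and whose other entries are independent standard normal. Set $X_{\mathcal T}=Z^0B_0$, which also equals $Z^0B_1$.

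Draw $\alpha\sim N(0,I_N/(2N))$. Each leaf independently picks a uniform $j\in\mathcal P$ as a regulator, with effect $\eta N\alpha_j$. Collect these effects in the $N\times|\mathcal T|$ matrix $\Theta$, so that $E(\Theta\mid\alpha)=\alpha h^T$. System $i$ is
$$Y_{\mathcal T}B_i=X_{\mathcal T}+Y_{\mathcal P}\Theta+\epsilon_{\mathcal T}.$$
For $i=1$, divide the root equation by $1-\theta_1\to4/5$ to bring it into the form (1). Every node has one exogenous variable and at most three regulators, and all effects are bounded. The effects on the root are $2/3$ in system $0$ and tend to $5/6$ in system $1$.

*Step 3: the systems are indistinguishable.* Put $U=Y_{\mathcal P}\Theta+\epsilon_{\mathcal T}$, so that $Y_{\mathcal T}=Z^0+UB_i^{-1}$. Condition on $(X,Y_{\mathcal P},\alpha)$. With probability tending to one, $\|\alpha\|_\infty\le1$ and $\|Y_j\|_2\le n$ for all $j\in\mathcal P$.

The columns of $U$ are conditionally independent. A leaf column is a mixture of laws $N(\zeta,I_n)$, with $E\zeta=\eta Y_{\mathcal P}\alpha$ and $\|\zeta\|_2\le\eta n^4$. Let $\bar\zeta,\bar\zeta'$ be independent copies of $\zeta-E\zeta$. The chi-square divergence of the mixture from $N(E\zeta,I_n)$ is
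$$Ee^{\bar\zeta^T\bar\zeta'}-1\le E(\bar\zeta^T\bar\zeta')^2\le16\eta^4n^{16},$$
where we used $e^t\le1+t+t^2$ for $|t|\le1$. The total Kullback–Leibler divergence over the leaves is thus at most $16(81/128)^\ell n^{16}\to0$. So we may replace $U$ by $Y_{\mathcal P}\alpha h^T+\epsilon_{\mathcal T}$, at a cost $o(1)$ in total variation.

Given $(X,Y_{\mathcal P})$, the vector $Y_{\mathcal P}\alpha$ is centered normal with covariance $S=Y_{\mathcal P}Y_{\mathcal P}^T/(2N)$. We have $E\|S-I\|_F^2=n(n+1)/N\to0$. The divergence of $N(0,S)$ from $N(0,I)$ is at most $\|S-I\|_F^2$ when this norm is small.

At a further cost $o(1)$, we may therefore take $U$ independent of $(X,Y_{\mathcal P})$, with independent $N(0,\Lambda)$ rows. Then $UO$ has the same law as $U$, so $UB_1^{-1}$ has the same law as $UB_0^{-1}$. Consequently, the two marginal laws of $(X,Y)$ are at total variation distance $o(1)$.

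*Step 4: the assumptions.* All statements in this step hold with probability tending to one, uniformly over the nodes. Given $\alpha$, Hoeffding's inequality and (10) yield
$$|\Theta B_i^{-1}-\alpha a_i^T|_\infty\le C\eta N\sqrt{\log p}=o(1/N).$$
For $l\in\mathcal T$, it follows that
$$\Sigma_{ll}=\|\Theta B_i^{-1}e_l\|_2^2+\|B_i^{-1}e_l\|_2^2\le C,\qquad \|Z_l-Z_l^0-a_{il}X_{\mathcal P}\alpha\|_2=o(\sqrt n).$$

Let $\Phi$ be the matrix $(Z^0,X_{\mathcal P})$ with its root column replaced by $\sqrt2X_{\mathcal P}\alpha$. Given $\alpha$, its rows are independent normal vectors. Their covariance is entrywise $I+o(1)$, because $\|\alpha\|_\infty\to0$ and $2\|\alpha\|_2^2\to1$. As $\log p=O(\log n)$, we get $|\Phi^T\Phi/n-I|_\infty=o(1)$. Assumption B follows.

Extend $a_i$ by zero on $\mathcal P$, and let $y_{-1}$ be $y$ without its root entry. For all $y$,
$$\|Zy\|_2^2/n\ge\|y_{-1}\|_2^2+(a_i^Ty)^2/2-o(1)\|y\|_1^2 .$$
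By (10) and Hölder's inequality,
$$|y_1|\le|a_i^Ty|+3^{1/4}\|y_{-1}\|_1^{1/2}\|y_{-1}\|_2^{1/2}.$$
Together these show that $\|Zy\|_2^2/n$ is bounded away from zero on every set $\{\|y\|_2=1,\ \|y\|_1\le C\}$.

Every vector $x$ in Assumption C or C′($6$) satisfies $\|x\|_1\le7\|x\|_2$. For $y=x-tb_k$, the second part of (3) and $|t|\le\|y\|_2$ give $\|y\|_1\le C\|y\|_2$. Hence (3) yields $x^TV_kx\ge c\|x\|_2^2$. Also $x^T\Sigma x\le C\|x\|_1^2\le C\|x\|_2^2$. This verifies both assumptions.

*Step 5: conclusion.* For large $n$ the two values of the root effects differ by more than $2/15$. By Step 3, under one of the two random systems the estimator errs by at least $1/15$ with probability at least $1/2-o(1)$. By Step 4, this probability is at least $1/3$ for some realized design and system that satisfy the assumptions. ∎
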